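# A finite-sample variance bound for rank-based estimators of bivariate tail dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-based estimators of tail dependence are known to have a smaller asymptotic variance than their counterparts based on the true marginals, provided the model is smooth. This paper proves a finite-sample version for all bivariate left-tail decreasing copulas. In an i.i.d. sample of size $n$, let $N$ count the observations that are among the $k$ smallest in the first coordinate and among the $l$ smallest in the second. With known marginals, the corresponding count is binomial. We show that, for all $n$, $k$ and $l$, the variance of $N$ exceeds that of a binomial variable with $n$ trials and the same mean by at most $5$. If $50\le\max(k,l)\le n/10$ and $\mathrm EN\ge1$, it does not exceed the binomial variance at all. Neither differentiability nor a second order condition is required.

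**Keywords and Phrases:** empirical copula, finite-sample variance, left-tail decreasing, negative correlation, rank-based inference, tail copula

**AMS Subject Classification:** Primary 62G32; secondary 62G30, 60E15

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a random vector with continuous marginal cdfs $F_X,F_Y$ and copula $C$, and put $U_i=F_X(X_i)$, $V_i=F_Y(Y_i)$. Dependence between small values is described by the lower tail copula $\Lambda(x,y)=\lim_{t\downarrow0}C(tx,ty)/t$, whenever this limit exists. Its standard estimators are built from the counts

$$\tilde N(k,l)=\sum_{i=1}^n\mathbb I\{U_i\le k/n,\ V_i\le l/n\},\qquad N(k,l)=\sum_{i=1}^n\mathbb I\{U_i\le U_{(k)},\ V_i\le V_{(l)}\},$$

where $U_{(k)}$ and $V_{(l)}$ are order statistics. The first count requires the marginals, while the second depends only on the ranks. The empirical copula is $\hat C_n(u,v)=N(\lfloor nu\rfloor,\lfloor nv\rfloor)/n$. The empirical tail copula, which goes back to Huang (1992), is $\hat\Lambda(x,y)=N(\lfloor kx\rfloor,\lfloor ky\rfloor)/k$.

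One might expect the random thresholds in $N$ to add variability. Genest and Segers (2010) found the opposite for smooth copulas that are *left-tail decreasing* (LTD), meaning that

$$u\mapsto C(u,v)/u\quad\text{and}\quad v\mapsto C(u,v)/v\quad\text{are non-increasing}.$$

For such copulas, the limiting covariance of $\hat C_n$ is bounded by that of the estimator with known marginals. The LTD class contains the positively dependent Clayton, Frank and Gaussian copulas, as well as all bivariate extreme-value copulas and their survival copulas. Bücher (2014) proved the analogous inequality for $\hat\Lambda$ at every continuously differentiable tail copula, and gave simulation evidence that the advantage persists in finite samples. Further asymptotic comparisons appear in Genest et al. (2019) and Bücher and Krali (2026).

The question of this paper is what can be proved for a given sample size. Since $\tilde N$ is binomial, its variance equals $m(1-m/n)$, where $m$ is its mean. The natural finite-sample statement is therefore

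$$\operatorname{Var}N\le m(1-m/n),\qquad m=\mathrm EN. \tag{1.1}$$

By exchangeability, (1.1) says that the events "observation 1 is counted" and "observation 2 is counted" are non-positively correlated. Under independence, it is the comparison between sampling without and with replacement. We prove (1.1) for every LTD copula when $50\le\max(k,l)\le n/10$ and $m\ge1$. For arbitrary thresholds, we prove it up to the additive constant $5$.

We are not aware of an earlier result of this kind. The exact law of the rank of a single concomitant was studied by David et al. (1977). Concentration inequalities for empirical tail dependence functions and rare event frequencies (Goix et al., 2015; Lhaut et al., 2022) control the order of the error, but do not give the binomial variance. The non-asymptotic linearizations of Bücher et al. (2026) need smoothness and involve bias and remainder terms. Without smoothness, even the limit law can be non-Gaussian (Bücher et al., 2014).

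The inequality of Efron and Stein (1981) is not sharp enough for (1.1). An observation that crosses a threshold displaces another one, and the effect on $N$ is a Bernoulli variable whose mean is approximately a partial derivative of $C$. The asymptotic variance involves the square of this mean, whereas the Efron–Stein bound involves the second moment. Under independence, that bound is about $3m$ in the tail. We avoid this loss with two variance inequalities, one for each coordinate, in which the Bernoulli variable is averaged before it is squared.

Section 2 contains the theorem and its proof, followed by consequences and examples concerning sharpness.

## 2 Main result

We work in the lower tail; the upper tail is covered by passing to the survival copula. Fix $k,l\in\{1,\dots,n\}$ and write $N=N(k,l)$, $m=\mathrm EN$, $p=m/n$ and $r=n-l$.

**Theorem 2.1.** *Let $C$ be an LTD copula.*

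*(a) For all $n$, $k$ and $l$,*
$$\operatorname{Var}N\le m(1-m/n)+5 .$$

*(b) If $50\le\max(k,l)\le n/10$ and $m\ge1$, then*
$$\operatorname{Var}N\le m(1-m/n).$$

The proof rests on two lemmas, neither of which uses the LTD property.

For the first, consider independent variables $U_1,\dots,U_n$ whose cdfs $F_i$ have continuous positive densities on $[0,1]$. Each variable carries a deterministic mark $c_i\in\{0,1\}$ and is called *marked* if $c_i=1$. For $k<n$, let $N$ be the number of marked variables among the $k$ smallest, and put
$$Z=N-\kappa\,\mathbb I\{N=k\},\qquad \kappa\in[0,1].$$
After deleting $U_i$, define the following functions of the remaining variables:

- $S$ is the $k$th smallest of them, and $\alpha$ is its mark;
- $I$ is the number of marked variables strictly below $S$, and $q=1-\kappa\,\mathbb I\{I=k-1\}$;
- $a=\sum_jc_j\lambda_j(S)/\sum_j\lambda_j(S)$, where $\lambda_j=F_j'/(1-F_j)$ and both sums run over the $j\ne i$ with $U_j\ge S$.

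Thus $a$ is the conditional mean of $\alpha$, given $S$ and the labels and values of the variables below $S$. The count $N$ equals $I+c_i$ if $U_i<S$, and $I+\alpha$ otherwise. Hence
$$Z=Z^\circ+q(c_i-\alpha)\,\mathbb I\{U_i<S\}, \tag{2.1}$$
where $Z^\circ$ does not depend on $U_i$.

**Lemma 2.2.** *With $S,q,a$ in the $i$th term computed after deleting $U_i$,*
$$\operatorname{Var}Z\le\sum_{i=1}^n\mathrm E\big[q^2(c_i-a)^2F_i(S)\{1-F_i(S)\}\big].$$

*Proof.* Reveal the variables in increasing order, that is, use the filtration of the counting processes $s\mapsto\mathbb I\{U_j\le s\}$. The Doob martingale of $Z$ is purely discontinuous and jumps only at the $U_i$. So $\operatorname{Var}Z$ is the expected sum of its squared jumps.

Let $\mathcal F^i_s$ be the information at time $s$ about the variables other than $U_i$. By (2.1), the jump at $U_i=s$ equals
$$\mathrm E\Big[q(c_i-\alpha)\,\mathbb I\{S>s\}\,\frac{1-F_i(S)}{1-F_i(s)}\ \Big|\ \mathcal F_s^i\Big].$$
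On $\{S>s\}$, this information is determined by the variables below $S$, so $\alpha$ may be replaced by $a$. Now square, apply Jensen's inequality, and integrate over $s$, using
$$\int_0^S\frac{dF_i(s)}{\{1-F_i(s)\}^2}=\frac{F_i(S)}{1-F_i(S)}.\qquad\square$$

The second lemma concerns the i.i.d. sample $(U_i,V_i)$. Its proof adapts the integration by parts behind the variance inequality of Brascamp and Lieb (1976).

**Lemma 2.3.** *Let $Z$ be a bounded function of the sample, let $l<n$, and put $T=V_{(l+1)}$ and*
$$h_-(t)=\mathrm E[Z\mid V_{(l)}=t],\quad h_+(t)=\mathrm E[Z\mid T=t],\quad h(t)=\mathrm E[Z\mid V_{(l)}\le t<T].$$
*Then*
$$\operatorname{Var}h_+(T)\le\mathrm E\big[\,l(1-T)(h_--h_+)^2(T)+(h-h_+)^2(T)\big].$$

*Proof.* Assume $\mathrm EZ=0$ and put $W(t)=\binom nlt^l(1-t)^r$. The densities of $V_{(l)}$ and $T$ are $\rho_-=lW/t$ and $\rho=rW/(1-t)$. Since $\mathbb I\{V_{(l)}\le t<T\}=\mathbb I\{V_{(l)}\le t\}-\mathbb I\{T\le t\}$, we have
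$$W'=\rho_--\rho,\qquad (Wh)'=\rho_-h_--\rho h_+ .$$
Define $\phi(t)=W(t)^{-1}\int_t^1\rho h_+$. This function is bounded and is $O(t)$ at zero, so no boundary terms arise below.

From $(W\phi)'=-\rho h_+$ and $(W'/\rho)'=-l/(rt^2)$ we obtain
$$\int\rho h_+^2=\int\frac{(W\phi'+W'\phi)^2}{\rho}=\int\frac{W^2\phi'^2}{\rho}+\int\frac{lW\phi^2}{rt^2}.$$
On the other hand,
$$\int\rho h_+^2=-\int h_+(W\phi)'+\int(Wh\phi)'=\int W\phi'(h-h_+)+\int\rho_-\phi\,(h_--h_+).$$
Apply the Cauchy–Schwarz inequality to the last expression, with the weights from the preceding display. The claim follows because $\rho_-^2\,rt^2/(lW)=l(1-t)\rho$. $\square$

*Proof of Theorem 2.1.*

**Step 1: Reductions.** By symmetry, assume $k\le l$. If $k=1$ then $N$ is a Bernoulli variable, and if $l=n$ it is constant. We may therefore take $2\le k\le l<n$.

We first show that (1.1) holds for every copula if $p\ge1/2$. Fix $n-1$ observations, and let $S_1$ and $S_2$ be their $k$th and $l$th order statistics in the respective coordinates. Let $N_0$ be the number of these observations strictly below $(S_1,S_2)$ in both coordinates. Let $j_1,j_2,j_3\in\{0,1\}$ count those on the right edge, on the upper edge and at the corner of $[0,S_1]\times[0,S_2]$, where the edges exclude the corner. Note that $j_3=1$ forces $j_1=j_2=0$.

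If the remaining observation falls inside the rectangle, then $N-N_0=1$. Otherwise, $N-N_0$ is $j_1$, $j_2$ or $j_1+j_2+j_3$. In every case $N$ takes at most two consecutive values, and its conditional variance is $d(1-d)$ for some $d\le1-C(S_1,S_2)$. Now
$$d(1-d)\le(1-p)^2+(2p-1)d,\qquad \mathrm E\,C(S_1,S_2)=p.$$
The Efron–Stein inequality thus gives $\operatorname{Var}N\le np(1-p)$.

Next, we may assume that $C$ has a continuous positive density. Indeed, let $C_d$ be the Bernstein copula of degree $d$ (Sancetta and Satchell, 2004). With $b_{i,d}$ the binomial weights,
$$\frac{C_d(s,t)}s=\sum_{i\ge1,\,j}\frac{C(i/d,j/d)}{i/d}\,b_{i-1,d-1}(s)\,b_{j,d}(t)$$
is non-increasing in $s$, and the same argument applies in $t$. Thus $(1-1/d)C_d(s,t)+st/d$ is an LTD copula with a positive polynomial density, and it converges to $C$. Since ties have probability zero, the law of $N$ converges as well. We will prove (b) under the weaker assumption $m\ge5/9$, which the approximating copulas eventually satisfy.

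From now on $p<1/2$. We take $\kappa=0$ for (a) and $\kappa=1/l$ for (b), and put $K=2\kappa(1-m/k)$. In both cases
$$\kappa\le2m/k-2p. \tag{2.2}$$

**Step 2: Conditioning on the second threshold.** Let $Z=N-\kappa\,\mathbb I\{N=k\}$ and $T=V_{(l+1)}$, and put $e=h_--h_+$. A subscript $t$ denotes conditioning on $T=t$. We have
$$\operatorname{Var}N\le\operatorname{Var}Z+2\kappa(k-m)\Pr(N=k),\qquad \mathrm E[l/T]=n.$$
Together with Lemma 2.3, this yields $\operatorname{Var}N-m(1-p)\le\mathrm E\,\Sigma(T)$, where
$$\Sigma(t)=\operatorname{Var}_tZ+(h-h_+)^2+l(1-t)e^2+Kk\Pr\nolimits_t(N=k)-(1-2p)\mathrm E_tN-lp^2/t.$$
It suffices to prove, for every fixed $t\in(0,1)$, that $\Sigma\le5$ in case (a) and $\Sigma\le0$ in case (b).

Condition also on which observations lie below, at and above $T$. This does not change the law of $N$. The first coordinates are then independent and of three types:

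- $l$ marked variables with cdf $F(s)=C(s,t)/t$;
- one unmarked variable with cdf $B(s)=\partial C(s,t)/\partial t$;
- $r-1$ unmarked variables with cdf $G(s)=\{s-C(s,t)\}/(1-t)$.

This is the setting of Lemma 2.2. The LTD property enters only through
$$B\le F,\qquad G\le F,\qquad GF'\le FG'. \tag{2.3}$$
The first inequality expresses that $C(s,t)/t$ is non-increasing in $t$. The other two hold because $F(s)/s$ is non-increasing and $s=tF(s)+(1-t)G(s)$.

We write $\mathrm E_F,\mathrm E_B,\mathrm E_G$ for expectations after deleting one variable of the indicated type. Inside them, $F,B,G$ are evaluated at $S$. In the full sample, let $S'$ be the $(k+1)$th smallest variable and $A$ its mark. Let $\varepsilon$ and $J$ be the numbers of variables of types $B$ and $G$ among the $k$ smallest, so that $N+\varepsilon+J=k$.

Put $y=(1-a)F$ and $x=y+aG$, so that $y\le x\le F$. Define
$$\begin{aligned}
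Y&=l\,\mathrm E_F[y], &\bar x&=\mathrm E_F[qx],\\
D&=l\,\mathrm E_F[aF]=\mathrm E_t[NA], & D^*&=l\,\mathrm E_F[aF(1-G)]=\mathrm E_t[NA\{1-G(S')\}],\\
\delta&=\mathrm E_B[\alpha B]=\Pr\nolimits_t(\varepsilon=A=1),\quad & \delta_0&=\mathrm E_B[\alpha B;\,I=k-1]=\Pr\nolimits_t(\varepsilon=A=1,\,N=k-1),
\end{aligned}$$
and $\delta_1=\delta-\delta_0$. The equalities hold because $(S,\alpha)=(S',A)$ whenever the deleted variable lies below $S$. In the same way,
$$\mathrm E_tN=l\,\mathrm E_F[F]=Y+D,\qquad k\Pr\nolimits_t(N=k)=l\,\mathrm E_F[F;\,I=k-1].$$

Let $z_j(s)$ be the probability that exactly $j$ out of $l-2$ variables of type $F$ and $r-1$ variables of type $G$ lie below $s$. Introduce the measure
$$d\nu=lFF'\{Bz_{k-2}+(1-B)z_{k-1}\}\,ds.$$
For any function $\varphi\ge0$,
$$l\,\mathrm E_F[aF\varphi]=(l-1)\int\varphi\,d\nu,\qquad \mathrm E_B[\alpha\varphi]=l\int\varphi F'\{Fz_{k-2}+(1-F)z_{k-1}\}\,ds. \tag{2.4}$$
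Since $B(1-F)\le F(1-B)$, it follows that
$$\mathrm E_B[\alpha B\varphi]\le\int\varphi\,d\nu,\qquad\text{and in particular}\qquad (l-1)\delta\le D. \tag{2.5}$$

We now bound $e$. The sample defining $h$ arises from the present one by changing the variable of type $B$ to type $G$. By (2.1),
$$h-h_+=\mathrm E_B[q\alpha(B-G)].$$
The sample defining $h_-$ has $l-1$ marked variables of type $F$, one marked variable of type $B$, and $r$ unmarked variables of type $G$. Since $B\le F$, (2.1) gives $h_-\le h$.

Removing the mark of the type $B$ variable in that sample can only decrease $Z$. The resulting sample differs from the present one by the exchange of one marked variable of type $F$ for an unmarked one of type $G$. By (2.1) again, $h_+-h_-\le\bar x$. Using $B-G\le B(1-G)$ and (2.5), we arrive at
$$-\bar x\ \le\ e\ \le\ \min\Big\{\frac{D^*}{l-1},\ \delta-\kappa\delta_0\Big\}. \tag{2.6}$$

Next we apply Lemma 2.2. The variables of type $F$ contribute $l\,\mathrm E_F[q^2y(1-x)]-\Omega$, and those of type $G$ contribute $\Gamma$, where
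$$\Omega=l\,\mathrm E_F[q^2ya(1-G)],\qquad \Gamma=(r-1)\,\mathrm E_G[q^2a^2G(1-G)].$$
By Jensen's inequality, the contribution of the type $B$ variable plus $(h-h_+)^2$ is at most
$$\Delta=\mathrm E_B\big[\alpha\{B(1-B)+(B-G)^2\}\big]=\mathrm E_B\big[\alpha\{B(1-G)^2+(1-B)G^2\}\big].$$
Finally, $(1-t)e^2-p^2/t\le\bar e^2-2p\bar e$ for any $\bar e\ge|e|$. With $\varrho=\Gamma-\Omega+\Delta$, we conclude that
$$\Sigma\le l\,\mathrm E_F\big[q^2y(1-x)+KF\,\mathbb I\{I=k-1\}-(1-2p)F\big]+l(\bar e^2-2p\bar e)+\varrho. \tag{2.7}$$

**Step 3: The remainder.** We claim that
$$\varrho\le3, \tag{2.8}$$
and that, in case (b),
$$\varrho\le\frac{3.3\,D^*}{l-1},\qquad \varrho\le0.175\,Y+\delta+2.15\,(1-\delta). \tag{2.9}$$

We begin with $\Gamma$. A *state* at level $s$ specifies that exactly $k-1$ variables lie below $s$, and how many of these are of each type. Let $w$ be its probability in the full sample. Let $L=l-I$ and $M$ be the numbers of variables of types $F$ and $G$ above $s$. Write $f$ and $g$ for the hazard rates of $F$ and $G$, and $\eta\ge Mg$ for the total hazard rate of the unmarked variables above $s$.

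After deleting a variable of type $F$, the state has probability $wL/\{l(1-F)\}$. After deleting one of type $G$, it has probability $wM/\{(r-1)(1-G)\}$. Summing over states, we get $\Gamma=\int\sum\gamma\,ds$ and $\Omega=\int\sum\omega a\,ds$, where
$$\gamma=\frac{q^2wMG\,(Lf)^2}{Lf+\eta-g},\qquad \omega=\frac{q^2wL\eta F(1-G)}{1-F},\qquad a=\frac{(L-1)f}{(L-1)f+\eta},$$
and $\gamma=0$ if $M=0$. Moreover, $\int\sum\omega\,ds=l\,\mathrm E_F[q^2y(1-G)]\le Y$.

The last inequality in (2.3) reads $Gf\le gF(1-G)/(1-F)$. Also $(M-1)g\le\eta-g$, and $z\mapsto z/(Lf+z)$ is increasing. For $M\ge1$, these facts give
$$(1-1/M)\,\gamma\le\omega a^+,\qquad\text{where}\quad a^+=\frac{Lf}{Lf+\eta}\quad\text{satisfies}\quad(1-1/L)\,a^+\le a. \tag{2.10}$$
Let $\Gamma_i$ be the part of $\Gamma$ that comes from states with $I=i$. In the definition of $\Gamma$, bound $a^2$ by $a$. Since $J\le k-i\le L$ on $\{N=i\}$, we find
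$$\Gamma_i\le\mathrm E_t[JA\{1-G(S')\};N=i]\le L\,\mathrm E_t[A\{1-G(S')\};N=i]. \tag{2.11}$$

By (2.10), $\gamma\le\omega a+\gamma/L+\gamma/M$. The terms $\gamma/L$ contribute at most $1$ in total, by (2.11). So do the terms $\gamma/M\le wLf$, because $\int\sum wLf\,ds$ is the probability that the $k$th smallest variable is marked. As $\Delta\le1$, this proves (2.8).

Now consider case (b), in which $M\ge r-k\ge8l$. Multiply the identity
$$1=\frac{l}{l-1}\Big(1-\frac1L\Big)+\frac{i}{(l-1)L}$$
by $\Gamma_i$ and sum over $i$. Using (2.10) for the first term, (2.11) for the second, and $\Omega\le D^*$, we obtain
$$\Gamma\le\frac{8l}{8l-1}\cdot\frac{l\,\Omega}{l-1}+\frac{D^*}{l-1}\le\Omega+\frac{15}{7}\cdot\frac{D^*}{l-1}. \tag{2.12}$$

For a second bound, note that if $L\ge2$, then
$$a^+=\frac{La}{L-1+a}\le\frac{2a}{1+a}\le a+3-2\sqrt2 .$$
Hence (2.10) gives $\gamma\le\omega\{a^++1/(8l-1)\}\le\omega(a+0.175)$. The value $L=1$ occurs only for $k=l$ and $i=l-1$. In that case $J=1-\varepsilon$ on $\{N=i\}$, and (2.11) gives $\Gamma_i\le1-\delta$. Therefore
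$$\Gamma\le\Omega+0.175\,Y+1-\delta. \tag{2.13}$$

It remains to bound $\Delta$. Moving one variable of type $G$ from above $s$ to below $s$ shows that
$$(r-k+1)\,Gz_{k-2}\le(k-1)(1-G)\,z_{k-1},$$
so that $Gz_{k-2}\le(1-G)z_{k-1}/8$. Together with $G(1-F)\le F(1-G)$ and (2.4), this gives
$$\Delta\le\mathrm E_B[\alpha B(1-G)^2]+\frac98\int G(1-G)\,d\nu_0,\qquad d\nu_0=lFF'(1-B)z_{k-1}\,ds.$$
Here $\nu_0\le\nu$, and the total mass of $\nu_0$ is $\mathrm E_t[NA(1-\varepsilon)]/(l-1)\le l(1-\delta)/(l-1)$. By (2.5),
$$\Delta\le\frac98\int(1-G)\,d\nu=\frac98\cdot\frac{D^*}{l-1},\qquad\text{and also}\qquad \Delta\le\delta+1.15\,(1-\delta).$$
Adding these bounds to (2.12) and (2.13), respectively, proves (2.9).

**Step 4: Proof of (a).** We first derive a bound that is valid in both cases. Choose $\bar e=\max(\bar x,e)$ in (2.7), which (2.6) permits. By Jensen's inequality,
$$\bar e^2-2p\bar e\le\mathrm E_F[q^2x^2-2pqx]+e^2\,\mathbb I\{e>\bar x\}.$$
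Moreover,
$$y(1-x)+x^2=y+aGx\le F-aF(1-G)\le x .$$
The combined integrand is therefore at most
$$F\big[q^2-2pq+K\,\mathbb I\{I=k-1\}-1+2p\big]-q(q-2p)\,aF(1-G).$$
The square bracket vanishes if $I<k-1$. If $I=k-1$, it equals $\kappa(\kappa+2p-2m/k)$, which is non-positive by (2.2). Thus
$$\Sigma\le-(1-\kappa)(1-\kappa-2p)\,D^*+l\,e^2\,\mathbb I\{e>\bar x\}+\varrho. \tag{2.14}$$

Now let $\kappa=0$. If $e\le\bar x$, then (2.14) and (2.8) give $\Sigma\le3$.

Suppose instead that $e>\bar x$, and put $\bar y=Y/l<e$. By (2.5) and (2.6), we have $e\le1$ and $D/l\ge e-1/l$. Since $Y+D\le l$, also $e+\bar y-1\le1/l$. Use (2.7) with $\bar e=e$, together with $x\ge y$, $2p\le1$ and Jensen's inequality:
$$\frac\Sigma l\le\bar y(1-\bar y)-(1-2p)\frac Dl+e^2-2pe+\frac3l\le(e-\bar y)(e+\bar y-1)+\frac4l\le\frac5l .$$
This proves (a).

**Step 5: Proof of (b).** Now $\kappa=1/l$, $l\ge50$ and $p\le1/10$. If $e\le2/3$, then (2.14), (2.6) and (2.9) yield
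$$\Sigma\le\frac{D^*}{l-1}\Big\{-(l-2)\Big(0.8-\frac1l\Big)+\frac{2l}3+3.3\Big\}\le\frac{D^*}{l-1}\Big(5.9-\frac{2l}{15}\Big)\le0 .$$

Suppose that $e>2/3$, so that $\delta>2/3$. This is the case for which $N$ was modified at its largest value. Put $v=1-\delta$ and $u=lv$. We need the inequalities
$$Y\le u-\delta_1,\qquad \delta_0+3\delta_1\le u. \tag{2.15}$$
The first follows from $Y+D=\mathrm E_tN\le k-\delta_0-2\delta_1$ and (2.5).

For the second, consider $l+1$ marked variables of type $F$ and $r-1$ unmarked variables of type $G$. Let $N^+$ and $A^+$ be the analogues of $N$ and $A$ for this sample. As $B\le F$,
$$(l+1)\delta\le\mathrm E[N^+A^+],\qquad \delta_1\le\frac{\mathrm E[N^+A^+;N^+<k]}{l+1}\le\mathrm E[(k-N^+)A^+].$$
The expectations $\mathrm E[(k-N^+)A^+]$ and $\mathrm E[N^+(1-A^+)]$ are the integrals of $GF'$ and $FG'$, respectively, against the same weight. That weight is $(l+1)(r-1)$ times the probability that exactly $k-1$ variables lie below $s$ after one of each type is deleted. By (2.3), the first expectation is at most the second, and hence at most $k\Pr(A^+=0)$. Consequently,
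$$(l+1)\delta\le k-k\Pr(A^+=0)-\mathrm E[(k-N^+)A^+]\le l-2\delta_1,$$
which completes the proof of (2.15).

We apply (2.7) with $\bar e=\delta-\delta_0/l$. By (2.2), $K\le1-(1-\kappa)^2$, so that
$$l\,\mathrm E_F\big[q^2y(1-x)+Ky\,\mathbb I\{I=k-1\}\big]\le Y.$$
Since $N=k$ forces $\varepsilon=0$, we also have
$$Kl\,\mathrm E_F[aF;I=k-1]=Kk\Pr\nolimits_t(N=k,A=1)\le2v.$$
Insert these bounds, $D\ge(l-1)\delta$ and the second part of (2.9) into (2.7). After expanding $\bar e^2$, this gives
$$\Sigma\le(0.175+2p)\,Y+4.15\,v-u\delta+(2-2p)\,\delta_1+(2v+1/l)\,\delta_0 .$$
Now substitute $Y\le u-\delta_1$. The coefficient of $p$ becomes $2(u-2\delta_1)\ge0$, so $p$ may be replaced by $1/10$. As $4.15\,v\le0.083\,u$, we obtain
$$\Sigma\le(v-0.542)\,u+1.425\,\delta_1+(2v+0.02)\,\delta_0 .$$
If $v\le0.06$, the right-hand side is at most $-0.482\,u+0.475\,(\delta_0+3\delta_1)$, which is non-positive by (2.15). If $0.06\le v\le1/3$, it is at most
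$$50\,v\,(v-0.542)+1.425\,(1-v).$$
This convex function of $v$ is negative at both endpoints. Hence $\Sigma\le0$ in all cases. $\square$

**Remark 2.4.**

a) The means of $N$ and $\tilde N$ are close, uniformly over the LTD class. For $k,l<n$, let $\theta=C(k/n,l/n)$. With $S_1,S_2$ as in Step 1, the variables $\xi_1=nS_1/k$ and $\xi_2=nS_2/l$ have mean $1$ and variances at most $1/k$ and $1/l$. The LTD property gives
$$(\xi_1\wedge1)(\xi_2\wedge1)\le C(S_1,S_2)/\theta\le(\xi_1\vee1)(\xi_2\vee1).$$
Taking expectations,
$$1-\tfrac12\big(k^{-1/2}+l^{-1/2}\big)\le\frac{m}{n\theta}\le\big(1+k^{-1/2}\big)\big(1+l^{-1/2}\big). \tag{2.16}$$
Under the assumptions of Theorem 2.1(b), it follows that
$$\operatorname{Var}N\le\max\{1,m/(n\theta)\}\operatorname{Var}\tilde N\le\big(1+k^{-1/2}\big)\big(1+l^{-1/2}\big)\operatorname{Var}\tilde N.$$

b) Theorem 2.1(a) and (2.16) imply $\limsup_n n\operatorname{Var}\hat C_n(u,v)\le C(u,v)\{1-C(u,v)\}$ for every LTD copula. If $\Lambda$ exists, they also imply $\limsup_n k\operatorname{Var}\hat\Lambda(x,y)\le\Lambda(x,y)$ whenever $k\to\infty$ and $k/n\to0$. By Fatou's lemma, these bounds contain the variance inequalities of Genest and Segers (2010) and Bücher (2014). For the latter, note that every tail copula arises from the survival copula of an extreme-value copula. Such a copula is stochastically increasing (Garralda Guillem, 2000) and hence LTD.

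c) The theorem concerns the variance at a single pair of thresholds. We do not obtain a finite-sample version of the covariance inequalities in those two papers. We also do not know whether the constant $5$ can be removed for all thresholds. By Step 1, it can be removed when $m\ge n/2$, even without the LTD assumption.

**Example 2.5.** Take $n=1000$ and $50\le k=l\le100$. Every LTD copula satisfies $C(u,v)\ge uv$, so (2.16) gives $m>1$. The rank-based estimator $\hat\lambda=N/k$ of the coefficient of tail dependence therefore satisfies
$$\operatorname{Var}\hat\lambda\le\frac{\mathrm E\hat\lambda}{k}\Big(1-\frac kn\,\mathrm E\hat\lambda\Big).$$
This applies in particular to the Clayton model simulated by Bücher (2014). The estimator with known marginals satisfies the same relation with equality.

The bound in Theorem 2.1(b) cannot be improved by a constant factor. Consider the ordinal sum that is comonotone on $[0,2/n]^2$ and uniform on $[2/n,1]^2$, which is LTD. For fixed $k=l$ and $n\to\infty$, the count $N$ converges in law to $\min(P,k)$, where $P$ is Poisson with mean $2$. The ratio of variance to mean of this limit tends to $1$ as $k\to\infty$.

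Finally, (1.1) has to be formulated with the mean of $N$, because the inequality $\operatorname{Var}N\le\operatorname{Var}\tilde N$ does not hold throughout the LTD class. Fix $k=l$ and let
$$C(s,t)=st+\varphi(s)\varphi(t),\qquad\varphi(s)=\min\{2s,\ \max(s,k/n),\ (1-s)/2\}.$$
This is a copula because $-1/2\le\varphi'\le2$, and it is LTD because $\varphi(s)/s$ is non-increasing. As $n\to\infty$, the variables $\xi_1,\xi_2$ of Remark 2.4 converge to independent Gamma variables with mean $1$. If $\xi$ denotes such a limit, then
$$c=\mathrm E\min\{2\xi,\max(\xi,1)\}>\mathrm E\xi=1.$$
Hence $m/(n\theta)\to(1+c^2)/2>1$, while $n\theta=2k^2/n\to0$. Since $N$ is integer-valued, $\operatorname{Var}N\ge m-m^2$, and this exceeds $\operatorname{Var}\tilde N$ for large $n$.
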